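\documentclass[oribibl]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{bussproofs}

\newcommand{\imp}{\Rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathsf{B}}
\newcommand{\cM}{\mathsf{M}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{An undecidability proof for first-order MALL, affine and full Lambek
logics with Skolemization and cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
First-order provability is decidable in the full Lambek calculus, in
multiplicative-additive linear logic (MALL) and in its affine version. We relax
the freshness condition of these calculi as tableaux with inner Skolemization
do. Cut-free provability stays decidable, but provability with cut becomes
$\Sigma^0_1$-complete, even with a single cut. Provability with cut is also
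undecidable in the multiplicative fragments, if Skolem constants may be reused
or if Hilbert's $\eps$ is added. More generally, a logic is undecidable as soon
as it extends the first-order Lambek calculus with additive conjunction, admits
inner or outer Skolemization, and is sound for arbitrarily long chains of truth
values. The hard sentences use one unary predicate, one binary function symbol
and one constant. The proof rests on an inseparability theorem for
semi-unification.
\end{abstract}

\section{Introduction}

Free-variable tableaux handle quantifiers with two devices. Unification
postpones the choice of instances, and Skolemization keeps track of witnesses.
With inner Skolemization~\cite{HS94}, a witness may even be used before the rule
that creates it. Bonichon and Hermant~\cite{BH15} showed how to translate such
tableaux into the cut-free classical sequent calculus. Their aim was to obtain
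cut elimination from tableau completeness, and they expected the method to carry
over to other logics.

Their translation makes copies of the root formulas, so logics without
contraction are the natural test. There is also something to lose in these
logics: proof search terminates, and first-order provability is
decidable~\cite{KW84,LS94}. Skolemization is known to be unsound for them. For
instance, inner Skolemization proves the drinker principle
$\exists x\,(D(x)\imp\forall y\,D(y))$, which they reject.

This alone does not settle the matter. One can accept the new theorems and look
for a logic that Skolemization does fit, as has been done over intuitionistic
logic~\cite{AB19,BGIJ25}. The change looks mild. It duplicates no formula, it
adds no propositional theorem, and cut-free search still terminates. Is there,
then, a decidable contraction-free logic with Skolemization?

We give a negative answer for all the logics that extend the first-order Lambek
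calculus with additive conjunction and are sound for arbitrarily long chains of
truth values. The second condition is met by the Lambek calculus, MALL and affine
logic, and it is still met after Skolemization has been added to them. Any such
logic that admits Skolemization is undecidable, already on the sentences
\[
  \exists\bar x\,\bigl(D(s)\imp D(t_1)\land D(t_2)\bigr),
\]
where the terms are built from one binary function symbol and one constant. In
classical logic, these sentences are decided by one call to unification. So none
of the logics in question has a sound, complete and terminating tableau method,
whatever rules are chosen for it.

\section{Sequent Calculi with Skolemization}
\label{sec:calculi}

The language has infinitely many predicate and function symbols of each arity,
and no equality. Sequents are made of sentences, and $\Gamma,\Delta$ are possibly
empty lists. A bar denotes a tuple.

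Figure~\ref{fig:rules} shows the rules we need. We call $\cB$ the calculus with
all of them except those for $\otimes$, and $\cM$ the calculus with all of them
except those for $\land$. Neither has exchange, weakening or contraction.

\begin{figure}[t]
\small
\[
\begin{array}{c}
\dfrac{}{A\vdash A}\,\text{ax}
\qquad
\dfrac{\Gamma\vdash A\qquad\Delta,A,\Delta'\vdash C}
      {\Delta,\Gamma,\Delta'\vdash C}\,\text{cut}
\\[4mm]
\dfrac{\Gamma,A\vdash B}{\Gamma\vdash A\imp B}
\qquad
\dfrac{\Gamma\vdash A\qquad\Delta,B,\Delta'\vdash C}
      {\Delta,A\imp B,\Gamma,\Delta'\vdash C}
\\[4mm]
\dfrac{\Gamma\vdash A\qquad\Gamma\vdash B}{\Gamma\vdash A\land B}
\qquad
\dfrac{\Delta,A_i,\Delta'\vdash C}{\Delta,A_1\land A_2,\Delta'\vdash C}
\\[4mm]
\dfrac{\Gamma\vdash A\qquad\Delta\vdash B}{\Gamma,\Delta\vdash A\otimes B}
\qquad
\dfrac{\Delta,A,B,\Delta'\vdash C}{\Delta,A\otimes B,\Delta'\vdash C}
\\[4mm]
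\dfrac{\Gamma\vdash A(t)}{\Gamma\vdash\exists x\,A}\,\gamma
\qquad
\dfrac{\Delta,A(t),\Delta'\vdash C}{\Delta,\forall x\,A,\Delta'\vdash C}\,\gamma
\\[4mm]
\dfrac{\Gamma\vdash A(c)}{\Gamma\vdash\forall x\,A}\,\delta
\qquad
\dfrac{\Delta,A(c),\Delta'\vdash C}{\Delta,\exists x\,A,\Delta'\vdash C}\,\delta
\end{array}
\]
\caption{The basic rules; $t$ is a closed term and $c$ a fresh constant}
\label{fig:rules}
\end{figure}

By a \emph{contraction-free calculus} we mean one of the usual first-order
sequent calculi for the full Lambek logic, for intuitionistic or classical MALL,
or for their affine versions, which have weakening. Each of them contains $\cB$,
and its multiplicative fragment contains $\cM$.

As in~\cite{BH15}, we look at a tableau after its unifier has been applied. We
read Skolem terms as constants, under the conditions of Aguilera and
Baaz~\cite{AB19}.

\begin{definition}[Relaxed calculi]
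Let $\cS$ be a sequent calculus. Allow a $\delta$-rule to use any constant $c$
that does not occur in the root sequent. We say that the rule \emph{introduces}
$c$, and that $c$ \emph{depends on} the constants of its principal formula.
\begin{itemize}
\item In $\cS^{+}$, dependency must be acyclic, and no constant is introduced
  twice.
\item In $\cS^{++}$, dependency must be acyclic, and rules that introduce the
  same constant must have the same principal formula.
\end{itemize}
The calculus $\cS^{\eps}$ keeps the ordinary $\delta$-rules, and adds Hilbert's
terms $\eps_xA$ with the axioms $\exists x\,A\vdash A(\eps_xA)$. All three
calculi have the cut rule.
\end{definition}

Acyclicity plays the role of the occur check. The calculus $\cS^+$ reflects the
rule of~\cite{HS94,BH15}, which creates a new Skolem symbol each time, and
$\cS^{++}$ reflects the rule of~\cite{BHS93}, which reuses symbols.

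\begin{proposition}\label{prop:cutfree}
If $\cS$ is a contraction-free calculus, cut-free provability is decidable in
$\cS^+$ and in $\cS^{++}$.
\end{proposition}
\begin{proof}
Absorb exchange, if present, by using multisets. Every premise of a rule other
than cut is then smaller than its conclusion, terms being ignored. Replace the
terms of the $\gamma$-rules by distinct free variables. Up to the names of these
variables and of the introduced constants, a given sequent has finitely many
candidate proofs, and we can list them.

In a candidate, the axioms form a unification problem. For $\cS^{++}$ we also
equate the principal formulas that share a constant. Bound variables are treated
as constants. We need a unifier whose values contain no bound variable and which
makes dependency acyclic. If some unifier does, then so does the most general
one, with its remaining variables replaced by a new constant.\qed
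\end{proof}

We also want a notion that does not refer to particular rules. A quantifier is
\emph{strong} if it is a positive $\forall$ or a negative $\exists$, and
\emph{weak} otherwise. The \emph{outer Skolem form} of a sentence is obtained by
removing the strong quantifiers, from the outside in. The variable of each is
replaced by a new function symbol, applied to the weakly quantified variables in
whose scope it lies. The \emph{inner} form keeps only those arguments that are
free in the quantified subformula.

\begin{definition}[Logic]
A \emph{logic} is a set $\Lambda$ of sentences that contains the theorems of
$\cB$ and is closed under modus ponens. It \emph{admits inner (outer)
Skolemization} if a sentence in the language of $\cB$ belongs to $\Lambda$
whenever its inner (outer) Skolem form does.
\end{definition}

\section{Chains of Truth Values}

A \emph{chain} is a linear order with a greatest element $1$, a commutative
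monoid operation $\otimes$ with unit $1$, and an operation $\imp$ such that
$a\otimes b\le c$ iff $a\le(b\imp c)$. It follows that $(a\imp b)=1$ iff
$a\le b$, and that $a\otimes b\le\min(a,b)$. The connective $\land$ is read as
$\min$. If the language has other connectives, the chain carries an operation
for each.

A \emph{finite-valued structure} over a chain has a nonempty domain of any size.
It interprets function symbols as usual, and each predicate by a map into the
chain with finite range. By induction, every formula takes finitely many values.
So $\forall$ and $\exists$ can be read as a minimum and a maximum, and an element
at which it is reached is called a \emph{witness}. We read $\eps_xA$ as the first
witness of $\exists x\,A$ in a fixed well-ordering of the domain. A sentence is
\emph{true} if its value is $1$, and \emph{false} otherwise.

\begin{definition}[Long chains]
A set $\Lambda$ of sentences is \emph{sound for long chains} if, for each $n$,
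there is a chain with at least $n$ elements such that all the sentences of
$\Lambda$ are true in all the finite-valued structures over it.
\end{definition}

\begin{lemma}\label{lem:sound}
If $\cS$ is a contraction-free calculus, the sets of theorems of $\cS^+$,
$\cS^{++}$ and $\cS^\eps$ are sound for long chains.
\end{lemma}
\begin{proof}
Take the \L ukasiewicz chain $\{0,\frac1n,\dots,1\}$, with
$a\otimes b=\max(0,a+b-1)$ and $(a\imp b)=\min(1,1-a+b)$. Negation is $1-a$,
additive disjunction is $\max$, and multiplicative disjunction is the sum
truncated at $1$. A sequent is true if the product of its left side is at most
the truncated sum of its right side. This is a standard model of classical affine
logic, so the rules of $\cS$ are sound. The $\eps$-axioms are true by definition.

Consider now a proof in $\cS^{++}$, which covers the case of $\cS^+$. Following
the order of dependency, reinterpret each introduced constant as a witness of its
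principal formula. This does not affect the root. Every $\delta$-rule now
replaces a sentence by one with the same value, and the other rules preserve
truth. So the root is true.\qed
\end{proof}

The same argument applies to the intuitionistic calculus $\mathsf{LJ}$, with the
G\"odel chains, where $\otimes$ is $\min$.

\section{Undecidability Proof}

Fix a unary predicate $D$, a binary function symbol $f$ and a constant $o$. A
\emph{triple} $I=(s;t_1,t_2)$ consists of three terms built from $f$, $o$ and
variables $\bar x$. We associate two sentences with it:
\begin{align*}
\Phi_I&=\exists\bar x\,\bigl(D(s)\imp D(t_1)\land D(t_2)\bigr),\\
\Psi_I&=\exists\bar x\,\bigl((D(t_1)\imp D(s))\otimes(D(t_2)\imp D(s))\bigr).
\end{align*}
Our main result is the following.

\begin{theorem}[Undecidability]\label{thm:main}
Let $\Lambda$ be a set of sentences that is sound for long chains. The set
$\{I\mid\Phi_I\in\Lambda\}$ is undecidable under any one of these hypotheses:
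\begin{enumerate}
\item $\Lambda$ is a logic that admits inner or outer Skolemization;
\item $\Lambda$ is a logic that contains the drinker sentences
  $\exists\bar z\,(F\imp\forall\bar z\,F)$ for atomic $F$;
\item $\Lambda$ contains the sentences provable in $\cB^+$ with at most one cut.
\end{enumerate}
The set $\{I\mid\Psi_I\in\Lambda\}$ is undecidable if
\begin{enumerate}
\setcounter{enumi}{3}
\item $\Lambda$ contains the theorems of $\cM^{++}$ or those of $\cM^\eps$.
\end{enumerate}
In each case, the set is $\Sigma^0_1$-complete when $\Lambda$ is recursively
enumerable.
\end{theorem}

By Lemma~\ref{lem:sound}, the theorem applies to the calculi of
Section~\ref{sec:calculi}.

\begin{corollary}\label{cor:calculi}
Let $\cS$ be a contraction-free calculus. Provability is $\Sigma^0_1$-complete in
$\cS^+$, and also in $\cS^+$ restricted to proofs with at most one cut. It is
$\Sigma^0_1$-complete in $\cS^{++}$, in $\cS^\eps$, and in the multiplicative
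fragments of these two calculi.
\end{corollary}

\subsection{What One Cut Can Do}

The sentence $\exists x\,(D(x)\imp D(g(x)))$ has no cut-free proof in $\cB^+$,
because $x$ and $g(x)$ do not unify. Aguilera and Baaz~\cite{AB19} noticed that it
has a proof with a cut on $\forall z\,D(z)$: instantiate $x$ with the Skolem
constant of the cut formula.

Figure~\ref{fig:cut} shows a more general pattern. The cut formula is a sentence,
so inner Skolemization gives it constants $\bar c$, whatever free variables the
branch carries. The right-hand side may then use any two instances of the cut
formula. Thus $t_1$ and $t_2$ no longer have to become \emph{equal} to $s$. It is
enough that they become \emph{instances} of it. This is the semi-unification
problem, which is undecidable~\cite{KTU93}.

\begin{figure}[t]
\small
\begin{prooftree}
\AxiomC{$F(\bar c)\vdash F(\bar c)$}
\RightLabel{$\delta$}
\UnaryInfC{$F(\bar c)\vdash\forall\bar z\,F$}
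\AxiomC{$F(\bar r_1)\vdash F(\bar r_1)$}
\RightLabel{$\gamma$}
\UnaryInfC{$\forall\bar z\,F\vdash F(\bar r_1)$}
\AxiomC{$F(\bar r_2)\vdash F(\bar r_2)$}
\RightLabel{$\gamma$}
\UnaryInfC{$\forall\bar z\,F\vdash F(\bar r_2)$}
\BinaryInfC{$\forall\bar z\,F\vdash F(\bar r_1)\land F(\bar r_2)$}
\RightLabel{cut}
\BinaryInfC{$F(\bar c)\vdash F(\bar r_1)\land F(\bar r_2)$}
\UnaryInfC{$\vdash F(\bar c)\imp F(\bar r_1)\land F(\bar r_2)$}
\RightLabel{$\gamma$}
\UnaryInfC{$\vdash\Phi_I$}
\end{prooftree}
\caption{A proof with one cut; quantifier rules are applied in blocks}
\label{fig:cut}
\end{figure}

\subsection{Overview of the Reduction}

The undecidability of semi-unification does not prove Theorem~\ref{thm:main},
because $\Phi_I$ may be provable for other reasons. Take $I=(f(x,o);x,x)$. No term
$r$ is an instance of the larger term $f(r,o)$, and yet $\cB^+$ proves $\Phi_I$ by
a cut on $\exists z\,D(z)$. We cannot list all such proofs by eliminating cuts,
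and an arbitrary logic has no proofs to inspect.

We therefore use countermodels. Call $I$ \emph{refutable} when some finite
unfolding of it is not unifiable. Then $\Phi_I$ has a countermodel over every long
enough chain. We show that no decidable set separates the solvable triples from
the refutable ones, so it does not matter what the logic says about the others.

A semi-unification problem describes a machine that moves in both directions on a
tape. It has a solution in finite terms when the machine is confined to bounded
space, from \emph{every} starting configuration. We give the tape two tracks. A
Turing machine on the first track controls all the movement, and so determines
how much space is available. On the second track we rewrite a word, looking for a
derivation that forces two distinct ground terms to be equal. Bounded space and no
derivation give a solution. Unbounded space and a derivation give a refutation.

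\subsection{First Definitions and Lemmas}

From now on, the terms of semi-unification problems, and the values of
substitutions, are built from $f$, $o$ and variables. We write $\tup{r}=r$ and
$\tup{r_1,\dots,r_k}=f(r_1,\tup{r_2,\dots,r_k})$. Two tuples of the same length
are equal iff their components are.

\begin{definition}[Solvable and refutable problems]
A \emph{problem} is a list of terms $I=(s;t_1,\dots,t_k)$. It is \emph{solvable}
if there are substitutions $\sigma,\theta_1,\dots,\theta_k$ such that
$\theta_i\sigma s=\sigma t_i$ for all $i$.

Let $U_0$ be the set of ground terms, and let
\[
U_{n+1}=\{\rho s\mid\rho\text{ is a ground substitution and }
          \rho t_i\in U_n\text{ for all }i\}.
\]
The problem is \emph{refutable} if $U_n=\emptyset$ for some $n$.
\end{definition}

By induction, $U_{n+1}\subseteq U_n$. Moreover, $U_n\ne\emptyset$ iff there are
ground substitutions $\rho_w$, indexed by the words $w$ over $\{1,\dots,k\}$ of
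length less than $n$, such that
\begin{equation}\label{eq:unfold}
  \rho_{wi}\,s=\rho_w\,t_i\qquad\text{whenever }|w|<n-1 .
\end{equation}
For each $n$, this is an ordinary unification problem.

\begin{lemma}\label{lem:proof}
Let $I$ be a solvable triple. Under hypothesis 1, 2 or 3 of
Theorem~\ref{thm:main}, $\Phi_I\in\Lambda$. Under hypothesis 4,
$\Psi_I\in\Lambda$.
\end{lemma}
\begin{proof}
Let $\sigma,\theta_1,\theta_2$ be a solution, let $\bar z$ be the variables of
$\sigma s$, and put $F(\bar z)=D(\sigma s)$. Let $\kappa$ replace $\bar z$ by new
constants $\bar c$, and every other variable by $o$. With
$\bar r_i=\kappa\theta_i\bar z$ we have
\[
  D(\kappa\sigma s)=F(\bar c),\qquad D(\kappa\sigma t_i)=F(\bar r_i).
\]
In all the proofs below, $\bar x$ is instantiated by $\kappa\sigma\bar x$.

Figure~\ref{fig:cut} is now a proof in $\cB^+$. Indeed each $c_j$ is introduced
once, and the only introduced constants on which it depends are
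$c_1,\dots,c_{j-1}$. This settles hypothesis~3.

Replace the cut and the $\delta$-rules of the figure by the left rule for $\imp$.
We get a proof in $\cB$ of
\begin{equation}\label{eq:star}
  F(\bar c)\imp\forall\bar z\,F\ \vdash\ \Phi_I .
\end{equation}
So $\cB$ proves $(F(\bar c)\imp\forall\bar z\,F)\imp\Phi_I$. This is both the
inner and the outer Skolem form of
$(\forall\bar z\,F\imp\forall\bar z\,F)\imp\Phi_I$. Under hypothesis~1 the latter
sentence is in $\Lambda$, and modus ponens gives $\Phi_I$.

The constants $\bar c$ do not occur in $\Phi_I$. So ordinary $\delta$-rules apply
to~\eqref{eq:star}, and $\cB$ proves
$\exists\bar z\,(F\imp\forall\bar z\,F)\imp\Phi_I$. This settles hypothesis~2.

For hypothesis~4, derive $F(\bar r_i)\vdash\exists\bar z\,F$ by $\gamma$-rules and
$\exists\bar z\,F\vdash F(\bar c)$ by $\delta$-rules. A cut and the right rule for
$\imp$ give $\vdash F(\bar r_i)\imp F(\bar c)$ for $i=1,2$, and the right rules
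for $\otimes$ and $\exists$ give $\Psi_I$. Each $c_j$ is introduced twice, with
the same principal formula, so this is a proof in $\cM^{++}$. For $\cM^\eps$,
replace $c_1,c_2,\dots$ in turn by the $\eps$-terms of their principal formulas,
and the $\delta$-rules by cuts with the $\eps$-axioms.\qed
\end{proof}

\begin{lemma}\label{lem:model}
Let $I$ be a triple and $C$ a chain.
\begin{enumerate}
\item If $U_n=\emptyset$ and $C$ has at least $n$ elements, then each of $\Phi_I$
  and $\Psi_I$ is false in some finite-valued structure over $C$.
\item If $U_n\ne\emptyset$ and $C$ has at most $n$ elements, then $\Phi_I$ is
  true in every structure over $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, choose $a_0<\dots<a_{n-1}$ in $C$. Take the ground terms as
domain, with the free interpretation of $f$ and $o$. Let $h(g)<n$ be the largest
$j$ such that $g\in U_j$. By the definition of $U_{j+1}$, every ground $\rho$
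satisfies
\[
  h(\rho s)>\min\bigl(h(\rho t_1),h(\rho t_2)\bigr).
\]
If $D(g)=a_{h(g)}$, every instance of the matrix of $\Phi_I$ has a value below
$1$. If $D(g)=a_{n-1-h(g)}$, every instance of the matrix of $\Psi_I$ has a factor
below $1$, and so is itself below $1$. In both cases the maximum is below $1$.

For the second claim, suppose that $\Phi_I$ is false. Then
$D(\rho s)>\min_iD(\rho t_i)$ for every ground $\rho$. By induction on $j$, if
$g\in U_j$ then at least $j$ elements of $C$ lie strictly below $D(g)$. This is
impossible for $j=n$.\qed
\end{proof}

Thus, over a chain with $n$ elements, the validity of $\Phi_I$ is decided by
unifying $2^n-1$ copies of the triple. This is the many-valued counterpart of the
duplication used in~\cite{BH15}.

It will be convenient to use more than two terms $t_i$. The reduction to two goes
back to Pudl\'ak~\cite{Pud88}. We need it to preserve refutability as well.

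\begin{lemma}\label{lem:two}
From a problem $I$ one can compute a triple $I'$ that is solvable if $I$ is
solvable, and refutable if $I$ is refutable.
\end{lemma}
\begin{proof}
Let $I=(s;t_1,\dots,t_k)$. With new variables $y_0,\dots,y_{k+1}$, put
\[
s'=\tup{s,y_1,\dots,y_k},\quad
t'_1=\tup{y_1,\dots,y_{k+1}},\quad
t'_2=\tup{y_0,t_1,\dots,t_k}.
\]

Let $\sigma,\theta_1,\dots,\theta_k$ solve $I$. For each variable $z$ of
$\sigma s$, write $z^0=z$ and take new copies $z^1,\dots,z^{k+1}$. Extend $\sigma$
by sending $y_j$ to the copy of $\sigma s$ in the variables $z^j$. Put
$\theta'_1z^j=z^{j+1}$ for $0\le j\le k$. Put $\theta'_2z^0=z^0$, and
$\theta'_2z^j=\theta_jz$ for $1\le j\le k$. This solves $I'$.

Let $U'_n$ be the sets attached to $I'$. We show by induction on $n$ that
\[
\tup{g_0,\dots,g_k}\in U'_{(k+1)n}\quad\text{implies}\quad g_0\in U_n .
\]
This is clear for $n=0$. For $n+1$, the tuple is some $\rho s'$ with
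$\rho t'_2\in U'_{(k+1)n+k}$. By the shape of $t'_1$, if
$\tup{e_0,\dots,e_k}\in U'_{j+1}$ then $\tup{e_1,\dots,e_k,e}\in U'_j$ for some
$e$. Shifting $\rho t'_2$ in this way $i$ times, for $1\le i\le k$, gives a tuple
of $U'_{(k+1)n}$ that begins with $\rho t_i$. So $\rho t_i\in U_n$ for all $i$,
and $g_0=\rho s\in U_{n+1}$.

If $U_n$ is empty, then $n\ge1$ and all the elements of $U'_{(k+1)n}$ are such
tuples. Hence that set is empty too.\qed
\end{proof}

\subsection{Stack Systems}

By Lemmas~\ref{lem:proof} and~\ref{lem:model}, what remains to be proved is a
statement about terms alone.

\begin{theorem}[Inseparability]\label{thm:insep}
Let $X$ and $Y$ be disjoint recursively enumerable sets. From a number $e$ one can
compute a triple $I_e$ that is solvable if $e\in X$, and refutable if $e\in Y$.
\end{theorem}

We first translate a kind of machine into problems. The machines themselves are
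built in Section~\ref{sec:tracks}.

\begin{definition}[Stack system]
A \emph{stack system} has a finite alphabet $\Sigma=\{1,\dots,k\}$, a finite set
$Q$ of states, two subsets $Q_0,Q_1\subseteq Q$, and finitely many rules of the
forms
\[
  a\,p\leftrightarrow q\,b\quad\text{(shifts)},\qquad
  p\leftrightarrow q\quad\text{(local rules)},
\]
where $a,b\in\Sigma$ and $p,q\in Q$. A \emph{configuration} is a word $K=uqv$ with
$u,v\in\Sigma^*$ and $q\in Q$, and $v$ is its \emph{right part}. We write
$K\sim K'$ if $K$ can be rewritten into $K'$ by using the rules in either
direction.

The system is \emph{bounded} if there is $N$ such that the right parts of
equivalent configurations differ in length by at most $N$. It has a \emph{clash}
if $up\sim u'q$ for some $u,u'\in\Sigma^*$, $p\in Q_0$ and $q\in Q_1$.
\end{definition}

Equivalent configurations have the same length. If $K\sim K'$, then
$aK\sim aK'$ and $Kb\sim K'b$.

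\begin{lemma}\label{lem:stack}
From a stack system one can compute a problem that is solvable if the system is
bounded and has no clash, and refutable if the system has a clash.
\end{lemma}
\begin{proof}
A \emph{constraint} $(a,l,r)$ consists of a letter and two terms, and asks that
$\theta_a\sigma l=\sigma r$. We express an \emph{equation} $r=r'$ by the two
constraints $(1,z,r)$ and $(1,z,r')$, with a new variable $z$. If
$\sigma r=\sigma r'$, they are met by putting $\sigma z=z$ and
$\theta_1z=\sigma r$.

Let $o_0=o$ and $o_1=f(o,o)$. For each state $q$, form the term
$E_q=\tup{y_q,x_{q,1},\dots,x_{q,k}}$ from new variables. We impose:
\begin{itemize}
\item the constraint $(a,E_p,x_{q,b})$, for each shift $ap\leftrightarrow qb$;
\item the equation $E_p=E_q$, for each local rule $p\leftrightarrow q$;
\item the equation $y_q=o_i$, for each $i\in\{0,1\}$ and $q\in Q_i$.
\end{itemize}
Let $(a_j,l_j,r_j)_{1\le j\le J}$ be the resulting constraints; we may assume
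$J\ge1$. Put $s=\tup{l_1,\dots,l_J}$. Let $t_a$ be the tuple whose $j$th component
is $r_j$ if $a_j=a$, and a new variable otherwise. The problem is
$(s;t_1,\dots,t_k)$. Substitutions that meet the constraints extend to a solution:
send the new variable in position $j$ of $t_a$ to $\theta_a\sigma l_j$.

\medskip\noindent\emph{Assume that the system has a bound $N$ and no clash.}
Call $K$ \emph{inner} if it is equivalent to a configuration with an empty right
part. For each equivalence class $[K]$, take two new variables $\eta_{[K]}$ and
$\zeta_{[K]}$. Define
\begin{align*}
\lambda(K)&=\begin{cases}
  o_i&\text{if $K\sim uq$ for some $u\in\Sigma^*$ and $q\in Q_i$},\\
  \eta_{[K]}&\text{if there is no such $i$},\end{cases}\\
T(K)&=\begin{cases}
  \tup{\lambda(K),T(K1),\dots,T(Kk)}&\text{if $K$ is inner},\\
  \zeta_{[K]}&\text{otherwise}.\end{cases}
\end{align*}
The label $\lambda(K)$ is well defined because there is no clash. The recursion
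for $T$ terminates because the right part of an inner configuration has length at
most $N$. By induction along this recursion, $T(K)$ depends only on $[K]$.

Put $\theta_a\eta_{[K]}=\lambda(aK)$ and $\theta_a\zeta_{[K]}=T(aK)$. This does
not depend on the choice of $K$ in its class. If $\lambda(K)=o_i$ then
$\lambda(aK)=o_i$, so $\theta_a\lambda(K)=\lambda(aK)$ in all cases. If $K$ is
inner then so is $aK$. The same induction therefore gives
\[
  \theta_aT(K)=T(aK)\qquad\text{for all }K.
\]
Finally put $\sigma y_q=\lambda(q)$ and $\sigma x_{q,b}=T(qb)$. The configuration
$q$ is inner, so $\sigma E_q=T(q)$. For a shift we get
\[
  \theta_a\sigma E_p=T(ap)=T(qb)=\sigma x_{q,b}.
\]
For a local rule, $T(p)=T(q)$. For $q\in Q_i$, $\sigma y_q=o_i$. So the problem is
solvable.

\medskip\noindent\emph{Assume that there is a clash $up\sim u'q$.}
Let $m=|u|=|u'|$, and suppose that $U_{m+2}\ne\emptyset$. Take substitutions
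$\rho_w$, for $|w|\le m+1$, as in~\eqref{eq:unfold}. For $|w|\le m$, each
constraint $(a,l,r)$ gives $\rho_{wa}l=\rho_wr$. In particular, $\rho_w$ satisfies
all the equations.

For a ground term $g$, let $g\cdot b=g_b$ if $g=\tup{g_0,\dots,g_k}$, and
$g\cdot b=o$ if $g$ is not such a tuple. Extend this to words, from left to right.
To a configuration $wp'v$ with $|w|+|v|=m$, assign the ground term
$(\rho_wE_{p'})\cdot v$. Local rules preserve this term. So does a shift
$ap'\leftrightarrow q'b$, because
\[
  (\rho_{wa}E_{p'})\cdot v=(\rho_wx_{q',b})\cdot v=(\rho_wE_{q'})\cdot bv .
\]
Hence $\rho_uE_p=\rho_{u'}E_q$. The first components of these tuples are $o_0$ and
$o_1$, a contradiction. So the problem is refutable.\qed
\end{proof}

\subsection{Stack Systems with Two Tracks}
\label{sec:tracks}

Our Turing machines are deterministic and have one two-way infinite tape. A step
writes a symbol and moves the head by one cell. A run may start in any state, with
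any infinite tape content. A machine is \emph{mortal} if all its runs halt. It has
\emph{bound} $N$ if no run takes the head more than $N$ cells away from its
starting point. We use two classical reductions.
\begin{itemize}
\item (Hooper~\cite{Hoo66}.) From a program $j$ one can compute a Turing machine
  $H_j$ that is mortal iff $j$ halts.
\item (Markov, Post~\cite{Pos47}.) Let $Y$ be recursively enumerable. From $e$ one
  can compute a finite monoid presentation and two words that are equal in the
  monoid iff $e\in Y$.
\end{itemize}

\begin{lemma}\label{lem:bounded}
Let $X$ be recursively enumerable. From $e$ one can compute a Turing machine that
has a bound iff $e\in X$.
\end{lemma}
\begin{proof}
By K\"onig's lemma, a machine with arbitrarily long runs has an infinite run. So a
mortal machine has a bound. We can decide whether a given $N$ is a bound: for each
state and each content of the $2N+1$ cells around the head, run the machine until
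it halts, leaves these cells, or repeats a configuration. If $N$ is a bound, this
also decides mortality.

By the recursion theorem, we can compute from $e$ a program $j$ that does the
following for $N=0,1,2,\dots$
\begin{enumerate}
\item If $e$ is enumerated into $X$ within $N$ steps, it halts.
\item Otherwise, if $N$ is a bound for $H_j$, it decides whether $H_j$ is mortal.
  It then loops forever if $H_j$ is mortal, and halts if it is not.
\item Otherwise, it moves on to $N+1$.
\end{enumerate}
The second case never occurs, since $H_j$ is mortal iff $j$ halts. So if $e\in X$,
then $j$ halts, and $H_j$ is mortal and has a bound. If $e\notin X$, the third case
occurs for every $N$, and $H_j$ has no bound.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:insep}]
Let $H$ be the machine given by Lemma~\ref{lem:bounded} for $X$ and $e$, with tape
alphabet $\mathcal A$. Take the monoid presentation for $Y$ and $e$. By adding
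generators that name the prefixes of the words involved, we may assume that the
two words are generators $\alpha,\beta$, and that each side of each relation has
length at most two.

Let $\mathcal G$ consist of the generators and two new letters $\square$ and $\#$.
Let $R$ be the following set of equations between words of length two:
\begin{itemize}
\item the relations of the monoid, with each side padded by $\square$ to length
  two;
\item $d\,\square=\square\,d$, for every $d\in\mathcal G$, including $d=\#$.
\end{itemize}
The \emph{value} of a word that contains $\#$ is the element of the monoid
represented by the suffix after its last $\#$, with $\square$ read as the unit. We
need two facts.
\begin{itemize}
\item[(a)] Rewriting by $R$ preserves the value. Indeed, an equation without $\#$
  applies entirely on one side of the last $\#$. The equation with $\#$ changes
  the suffix by at most one $\square$.
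\item[(b)] If $\alpha=\beta$ in the monoid, then $R$ rewrites
  $\square^m\#\alpha$ into $\square^m\#\beta$ for all large $m$. Indeed, move $\#$
  to the left end, follow a derivation of $\alpha=\beta$ with the letters
  $\square$ as spare room, and move them back to the left of $\#$.
\end{itemize}

\noindent\emph{The system.}
Its alphabet is $\Sigma=\mathcal A\times\mathcal G$. Its states are the
expressions $[h,c,d_1d_2]$, where $h$ is a state of $H$, $c\in\mathcal A$ and
$d_1,d_2\in\mathcal G$. Write $u^1$ and $u^2$ for the two projections of a word
$u\in\Sigma^*$. A configuration $u\,[h,c,d_1d_2]\,v$ has two tracks. The first is
the piece of tape $u^1c\,v^1$, with $H$ in state $h$ on the displayed $c$. The
second is the word $u^2d_1d_2v^2$, in which we call $d_1d_2$ the \emph{window}.

Suppose that $H$, in state $h$ and reading $c$, writes $c'$ and enters state $h'$.
For all $c''\in\mathcal A$ and $d_1,d_2,d_3\in\mathcal G$, we take the shift
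\[
\begin{array}{r@{\ \leftrightarrow\ }l@{\qquad}l}
(c',d_1)\,[h',c'',d_2d_3]&[h,c,d_1d_2]\,(c'',d_3)&\text{if $H$ moves right},\\[1mm]
(c'',d_1)\,[h,c,d_2d_3]&[h',c'',d_1d_2]\,(c',d_3)&\text{if $H$ moves left}.
\end{array}
\]
A shift does or undoes one step of $H$ on the first track. It moves the window
along with the head, and leaves the word on the second track unchanged. The local
rules are
\[
[h,c,d_1d_2]\leftrightarrow[h,c,d'_1d'_2]
\qquad\text{for all $h$, $c$ and all $d_1d_2=d'_1d'_2$ in $R$}.
\]
The set $Q_0$ consists of the states with window $\#\alpha$, and $Q_1$ of the
states with window $\#\beta$.

\medskip\noindent\emph{The case $e\in X$.}
Then $H$ has a bound $N$. Take two equivalent configurations, and extend their
first tracks to infinite tapes in the same way. The results are connected by
forward and backward steps of $H$. Since $H$ is deterministic, they lead to a
common configuration by forward steps alone. Their head positions therefore differ
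by at most $2N$, and the system is bounded.

Since $e\notin Y$, we have $\alpha\ne\beta$ in the monoid. A clash would rewrite a
second track that ends in $\#\alpha$ into one that ends in $\#\beta$. This
contradicts~(a), so there is no clash.

\medskip\noindent\emph{The case $e\in Y$.}
Then $\alpha=\beta$ in the monoid. Since $e\notin X$, the machine $H$ has no bound.
Choose a finite run of $H$ that visits exactly $m+1$ cells, with $m$ large enough
for~(b), and restrict the tape to these cells. Consider a moment of the run at
which the head is on the rightmost cell, and put $\square^m\#\alpha$ on the second
track. This gives a configuration $up$ with $p\in Q_0$.

By following the run forwards and backwards, shifts can bring the head to any of
the $m+1$ cells. So they can bring the window to any of the $m+1$ pairs of adjacent
letters of the second track, where a local rule can be applied. Local rules do not
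affect the first track. We can thus carry out the whole rewriting of~(b), and then
return to the moment we started from. The result is a configuration $u'q$ with
$q\in Q_1$, so there is a clash.

\medskip
Lemmas~\ref{lem:stack} and~\ref{lem:two} turn the system into the required triple
$I_e$.\qed
\end{proof}

We can now conclude.

\begin{proof}[of Theorem~\ref{thm:main}]
Let $Z$ be the set of triples in question. It contains all the solvable triples, by
Lemma~\ref{lem:proof}. It contains no refutable triple, by Lemma~\ref{lem:model}
and soundness for long chains.

Apply Theorem~\ref{thm:insep} to an effectively inseparable pair $X,Y$ of
recursively enumerable sets. The set $\{e\mid I_e\in Z\}$ contains $X$ and is
disjoint from $Y$. Such a set is undecidable. If it is recursively enumerable, it
is creative, and hence $\Sigma^0_1$-complete~\cite{Rog67}. Since it many-one reduces
to $Z$, both claims follow.\qed
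\end{proof}

The same triples show that Scarpellini's theorem~\cite{Sca62}, by which
$[0,1]$-valued \L ukasiewicz logic is not axiomatizable, holds for sentences with
three atoms when function symbols are allowed.

\begin{corollary}
The validity of $\Phi_I$ in $[0,1]$-valued \L ukasiewicz logic, with arbitrary
predicates and with $\exists$ read as a supremum, is $\Pi^0_1$-complete.
\end{corollary}
\begin{proof}
If $I$ is refutable, $\Phi_I$ is not valid, by Lemma~\ref{lem:model}. Conversely,
let $\Phi_I$ have value $1-\mu$ with $\mu>0$. Then
$D(\rho s)\ge\min_iD(\rho t_i)+\mu$ for all ground $\rho$. So $D(g)\ge n\mu$ for
$g\in U_n$, and $I$ is refutable. The refutable triples form a recursively
enumerable set, which contains no solvable triple by Lemmas~\ref{lem:sound},
\ref{lem:proof} and~\ref{lem:model}. The previous proof, with $X$ and $Y$
exchanged, shows that this set is $\Sigma^0_1$-complete.\qed
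\end{proof}

\section{Related Work and Conclusion}

In classical logic, the relaxed $\delta$-rules of~\cite{HS94,BHS93} affect the size
of proofs and not the set of theorems. Translations that remove them are given
in~\cite{BH15} and, for reused symbols, by Rosain, Bonichon, Cailler and
Hermant~\cite{RBCH24}. In linear logic, Lincoln and Shankar~\cite{LS94} keep the
original theorems by choosing the arguments of Skolem terms during the search. That
method does not admit Skolemization in our sense, and our result does not affect
it.

The closest earlier work concerns intermediate logics. Aguilera and
Baaz~\cite{AB19} showed that $\mathsf{LJ}^+$ and $\mathsf{LJ}^{++}$ lack cut
elimination, and their example is the starting point of Figure~\ref{fig:cut}. Baaz
and Zach~\cite{BZ22} used the dual example to show that the extended first
$\eps$-theorem holds only in finite-valued G\"odel logics. Baaz, Gamsakhurdia,
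Iemhoff and Jalali~\cite{BGIJ25} relate Skolemization to quantifier shifts. These
logics have contraction and are undecidable to begin with. For $\mathsf{LJ}^+$,
Theorem~\ref{thm:main} adds that the sentences $\Phi_I$ suffice. Hilbert's $\eps$
has recently been studied over intuitionistic multiplicative linear logic by
All\`egre, Pasquali and Retor\'e~\cite{APR26}. We know of no earlier undecidability
result for $\eps$ or for relaxed $\delta$-rules over the calculi of
Corollary~\ref{cor:calculi}.

Semi-unification entered proof theory with Pudl\'ak's work on proofs of bounded
length~\cite{Pud88}. Kfoury, Tiuryn and Urzyczyn~\cite{KTU93} derived its
undecidability from Hooper's theorem. Dudenhefner~\cite{Dud20,Dud22} simplified
their proof and made it a many-one reduction. The use of boundedness, and the terms
$T(K)$ of Lemma~\ref{lem:stack} without their labels, come from these papers.
Jahama and Kfoury~\cite{JK93} proved undecidability over infinite terms, together
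with an inseparability result between regular and arbitrary infinite terms. A cut
formula is finite, so we need finite solutions on the positive side. The two tracks
provide them.

The programme of~\cite{BH15} thus meets a definite limit. In the contraction-free
calculi considered here, cut-free search with inner Skolemization terminates, while
its closure under cut is undecidable. No additional rules can close this gap and
keep the search finite.

We leave two cases open: the multiplicative fragment of $\cS^+$, where Skolem
constants are never reused, and sentences without function symbols. It would also
be good to know how far soundness for long chains can be weakened. It cannot simply
be dropped, since the sentences true in all one-element classical structures form a
decidable logic that admits Skolemization.

\end{document}
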